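# EXACT ERROR AND GAUSSIAN FLUCTUATIONS OF THE CENSORED QUANTILE REGRESSION PROCESS UP TO PROPORTIONAL DIMENSION

Claude

*Autonomous unpublished manuscript*

Censored quantile regression (CQR) is fitted by solving estimating equations one quantile level after another. For the kernel-smoothed version, He, Pan, Tan and Zhou bounded the uniform estimation error by a multiple of $\sqrt{p/n}$, under a condition that requires $n\gtrsim p^{5/3}$. We determine the error itself. Our results hold for smooth kernels and sub-Gaussian designs with arbitrarily dependent coordinates, in every dimension from a small power of $n$ to a small constant fraction of $n$. With high probability, the squared error equals $\mathcal R(\tau)\{1+O(p^{-1/4+\epsilon})\}$ simultaneously at all quantile levels, where $\mathcal R$ is obtained from a deterministic system of equations. In the same range, every linear contrast of the estimated process is approximated by a Gaussian process, uniformly over bands. An explicit example shows that the classical sandwich formula gives the wrong error when $p\asymp n$.

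*Keywords and phrases:* Censored quantile regression, proportional asymptotics, leave-one-out analysis, Gaussian approximation.

## 1. Introduction

Quantile regression lets covariates act differently on short and long survival times. Under conditionally independent right censoring, the standard estimators of the coefficient process are those of Portnoy [14] and Peng and Huang [13]; a penalized version was developed in [20]. They move upward through a fine grid of quantile levels, and each fit inherits the errors of all earlier fits.

He, Pan, Tan and Zhou [8] smoothed the equations of [13] and analyzed them in growing dimension. Let $\Sigma=\mathbb E(xx^T)$, suppose $\|\Sigma^{-1/2}x\|_2\le\zeta_p$, and take the bandwidth $h\asymp\{(p+\log n)/n\}^\gamma$ with $\gamma\in[1/4,1/2)$. Their Theorem 3.1 states that, with high probability,

$$\sup_{\tau\in[\tau_L,\tau_U]}\|\hat\beta(\tau)-\beta^*(\tau)\|_\Sigma\lesssim\Big(\frac{1-\tau_L}{1-\tau_U}\Big)^{C\bar f/\underline g}\,\underline g^{-1}\sqrt{\frac{p+\log n}{n}},\tag{1}$$

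provided $n\gtrsim\{\zeta_p^2(p+\log n)^{1/2-\gamma}\}^{1/(1-\gamma)}$. Here $\bar f$ and $\underline g$ are density bounds. Since $\zeta_p^2\ge p$, the condition forces $n\gtrsim p^{5/3}$. Their Gaussian limit requires $p^{8/3}=o(n)$. More recently, [9] obtained the rate $\sqrt{p\log n/n}$ for a one-step variant with a good pilot estimator, assuming $p\log n=o(nh^2)$. These rates are upper bounds with unspecified constants, and neither paper allows $p\asymp n$.

For a single optimization problem, much more is known when $p\asymp n$. Exact error formulas exist for robust regression [3, 4, 5], logistic regression [15], one uncensored regression quantile [1] and proportional hazards models [12, 18], under Gaussian or other structured designs. For general non-Gaussian designs, [17] describes the mean and covariance of a regularized risk minimizer conditionally on a comparison principle, and [19] develops a one-sample surrogate. Central limit theorems appear in [10] for coordinates under fixed designs, and in [11] for arbitrary projections under a Poincaré inequality.

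These results do not cover the CQR process. It solves at least of order $\sqrt n$ coupled $p$-dimensional equations, and their joint Jacobian is not symmetric, so the system is not the gradient of a loss. Moreover, the censoring law may depend on all covariates, and the derivatives of the score diverge as $h\to0$.

We prove two results for the estimator of [8], both valid for $n^{a_0}\le p\le c_0n$.

- **Exact error.** Theorem 3.1 replaces the inequality (1) by an asymptotic equality, uniform in $\tau$ and with a polynomial relative error.
- **Gaussian approximation.** Theorem 3.2 gives a Gaussian approximation to the whole process in every direction, around a deterministic center.

We keep the model and the density assumptions of [8]. Our assumptions on the kernel and on the tails of the design are stronger than theirs.

The leave-one-out method and the implicitly corrected score come from [4, 5]. The domination notation is borrowed from [6], and the passage from smooth test functions to bands from [2]. The additional work lies in estimates that do not deteriorate as the grid is refined or the bandwidth shrinks, and in a second-order expansion that handles all directions without independence or a Poincaré inequality for the covariates.

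Section 2 defines the estimator and the deterministic system. Section 3 states the results and Section 4 discusses their limits. The appendices contain all proofs.

NOTATION. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L_q}=(\mathbb E\|\xi\|_2^q)^{1/q}$. A *path* is a block column $\vartheta=(\vartheta_0,\dots,\vartheta_m)$ of scalars or $p$-vectors, with norm $\|\vartheta\|=\max_k\|\vartheta_k\|_2$. An *array* is a lower triangular block matrix whose blocks are scalars, vectors or $p\times p$ matrices. A $p$-vector multiplies paths and block matrices blockwise; thus $x^T\vartheta=(x^T\vartheta_k)_k$ and $x^TMx=(x^TM_{kj}x)_{kj}$. We put $\|M\|_{\max,F}=\max_{k,j}\|M_{kj}\|_F$. Constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $\tau_L,\tau_U$ and the constants in Conditions 3.1–3.4.

## 2. Censored Quantile Regression

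Let $z$ be a response and $x\in\mathbb R^p$ a covariate vector containing an intercept. Assume

$$F_{z|x}^{-1}(\tau)=x^T\beta^*(\tau),\qquad\tau\in[\tau_L,\tau_U]\subset(0,1).\tag{2}$$

The censoring time $z_c$ is independent of $z$ given $x$. We observe $n$ independent copies $Z_i$ of $Z=(y,\Delta,x)$, where $y=\min(z,z_c)$ and $\Delta=1(z\le z_c)$. As in [8], we assume $\mathbb P\{y\le x^T\beta^*(\tau_L),\Delta=0\}=0$. Let $f_z(\cdot|x)$ and $f_y(\cdot|x)$ be the conditional densities, and $g(\cdot|x)$ the derivative of $\mathbb P(y\le\cdot\,,\Delta=1|x)$.

The estimator is equivariant under linear changes of $x$, so **we take $\Sigma=I$ throughout**. The Euclidean norm below is therefore the $\Sigma$-norm in (1), and $e_0^Tx\equiv1$ for some unit vector $e_0$.

### 2.1. Smoothed estimating equations

Fix a grid $\tau_L=\tau_0<\dots<\tau_m=\tau_U$ and let $\beta^*$ be the path with $\beta_k^*=\beta^*(\tau_k)$. Put $H(t)=-\log(1-t)$ and $w_j=H(\tau_{j+1})-H(\tau_j)$. For a symmetric kernel $K$ with distribution function $\bar K$, define

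$$\Psi_k(u;Z)=\Delta\bar K\Big(\frac{u_k-y}{h}\Big)-\tau_0-\sum_{j<k}w_j\bar K\Big(\frac{y-u_j}{h}\Big),\qquad u\in\mathbb R^{m+1}.$$

The estimator of [8] is the root $\hat\beta$ of

$$Q(\vartheta):=\frac1n\sum_{i=1}^nx_i\Psi(x_i^T\vartheta;Z_i)=0.\tag{3}$$

It is extended by $\hat\beta(\tau)=\hat\beta_{k(\tau)}$, where $k(\tau)=\max\{k:\tau_k\le\tau\}$.

Set $\pi_{kk}=1$, $\pi_{kj}=w_j$ for $j<k$, and $\pi_{kj}=0$ for $j>k$. The Jacobian of $\Psi$ is the array

$$\dot\Psi_{kj}=\pi_{kj}\,\Delta^{1(j=k)}\,h^{-1}K\{(u_j-y)/h\},$$

with the convention $0^0=1$. This suggests the norm $\|M\|_\pi=\max_{j\le k}\|M_{kj}\|_2/\pi_{kj}$ for arrays. We write $\|M\|_{\pi,F}$ when the blocks are measured in Frobenius norm.

The classical covariance of the estimator is described as follows. Let
$$\mathbf J_k=\mathbb E\{g(x^T\beta_k^*|x)xx^T\},\qquad \mathbf H_k=\mathbb E\{f_y(x^T\beta_k^*|x)xx^T\}.$$
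Let $A_*$ be the array with diagonal blocks $\mathbf J_k$ and with $(k,j)$ block $w_j\mathbf H_j$ for $j<k$. Put $G_*=A_*^{-1}$ and

$$U_k=\Delta1(y\le x^T\beta_k^*)-\tau_0-\int_{\tau_0}^{\tau_k}1\{y\ge x^T\beta^*(t)\}\,dH(t),\qquad\Omega=G_*\,\mathbb E(xUU^Tx^T)\,G_*^T.$$

### 2.2. A self-consistent system

When $p\asymp n$, an observation has a non-negligible effect on its own fitted values. For a scalar path $v$ and a small scalar array $\Gamma$, define the corrected score $\eta=\eta(v,\Gamma;Z)$ by

$$\eta=\Psi(v-\Gamma\eta;Z),\tag{4}$$

and let $\dot\eta=\partial\eta/\partial v$. Lemma A.1 shows that $\eta$ is well defined wherever we use it.

The unknowns of the system are a path $\mu$, a positive semidefinite block matrix $V$ and an array $\Lambda$. Let $B\sim N(\mu,V)$ be independent of $Z$. Evaluate $\eta$ and $\dot\eta$ at $(v,\Gamma)=(x^TB,\,x^T\Lambda x/n)$, and set

$$\mathsf F=\mathbb E(x\eta),\qquad\mathsf A=\mathbb E(x\dot\eta x^T),\qquad\mathsf S=\mathbb E(x\eta\eta^Tx^T).$$

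The system is

$$\mathsf F=0,\qquad\Lambda=\mathsf A^{-1},\qquad V=n^{-1}\Lambda\mathsf S\Lambda^T.\tag{5}$$

Apart from $n$ and the tuning parameters, it involves only the law of one observation. Its solutions are the fixed points of

$$\mathcal T(\mu,V,\Lambda)=\big(\mu-G_*\mathsf F,\ n^{-1}\mathsf A^{-1}\mathsf S\mathsf A^{-T},\ \mathsf A^{-1}\big).$$

## 3. Theoretical Analysis

### 3.1. Regularity conditions

**Condition 3.1** (Kernel function). $K$ is a symmetric probability density with three continuous derivatives. For $0\le\ell\le3$, $|K^{(\ell)}|\le C\omega$, where $\omega(t)=(1+t^2)^{-2}$.

**Condition 3.2** (Random design). For some constant $\nu$, $\|x\|_2\le\nu\sqrt p$ almost surely and $\mathbb E\exp\{(a^Tx)^2/\nu^2\}\le2$ for all unit vectors $a$.

**Condition 3.3** (Conditional densities). Almost surely, $f_y(\cdot|x)\le\bar f$, and the following hold at $t^*=x^T\beta^*(\tau)$ for every $\tau\in[\tau_L,\tau_U]$:

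- $f_z(t^*|x)\ge\underline f>0$;
- $g(t|x)\ge\underline g>0$ for $|t-t^*|\le1/2$;
- $|f_y(t|x)-f_y(t^*|x)|$ and $|g(t|x)-g(t^*|x)|$ are at most $l_1|t-t^*|$ for all $t$.

**Condition 3.4** (Grid, dimension and bandwidth). We have $m\le n$, $\delta^*:=\max_k(\tau_k-\tau_{k-1})\lesssim n^{-1/2}$, and $p\ge n^{a_0}$ for some $a_0>0$. With $\kappa=p/n$, the bandwidth satisfies $h\asymp\kappa^\gamma$ for some $\gamma\in[1/4,1/2)$.

The Gaussian and logistic kernels satisfy Condition 3.1. Condition 3.2 requires neither independent coordinates nor concentration of $\|x\|_2$. Conditions 3.3 and 3.4 hold in the setting of [8, Section 3.2], where $p$ grows as a power of $n$, and they allow the full bandwidth range of (1). As in [8, (10)],
$$\|\beta^*(\tau)-\beta^*(\tau')\|_2\le|\tau-\tau'|/\underline f.$$

We write $\rho=h+h^{-1}\sqrt\kappa\log(1/\kappa)$, which tends to zero with $\kappa$.

### 3.2. Exact uniform error

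For $L>0$, let

$$\mathcal D=\big\{(\mu,V,\Lambda):\ \|\mu-\beta^*\|\le L\sqrt\kappa,\ \ V\succeq0,\ \ \max_k\|V_{kk}\|_2\le L/n,\ \ \|\Lambda\|_\pi\le L\big\}.$$

**Proposition 3.1** (Solution of the system). *Assume Conditions 3.1–3.4. There are constants $L,c_0>0$ such that, for $p\le c_0n$ and $n$ large, the system (5) has exactly one solution $(\mu^\circ,V^\circ,\Lambda^\circ)$ in $\mathcal D$. The iterates of $\mathcal T$ converge to it geometrically from any point of $\mathcal D$. Moreover,*

$$\|\mu^\circ-\beta^*\|\lesssim h^2+\delta^*,\qquad\max_{k,j}\|nV^\circ_{kj}-\Omega_{kj}\|_2\lesssim\sqrt\rho,\tag{6}$$

*and the curve*

$$\mathcal R(\tau):=\|\mu_k^\circ-\beta_k^*\|_2^2+\operatorname{tr}V_{kk}^\circ,\qquad k=k(\tau),$$

*satisfies $\mathcal R(\tau)\asymp p/n$ uniformly in $\tau$.*

From now on $L$ is a sufficiently large constant and $c_0$ a sufficiently small one.

**Theorem 3.1** (Exact uniform error). *Assume Conditions 3.1–3.4 and $p\le c_0n$. Fix $\epsilon,D>0$. For $n$ large, with probability at least $1-n^{-D}$, equation (3) has a unique root and*

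$$\sup_{\tau\in[\tau_L,\tau_U]}\left|\frac{\|\hat\beta(\tau)-\beta^*(\tau)\|_2^2}{\mathcal R(\tau)}-1\right|\le p^{-1/4+\epsilon}.$$

Thus the exact constant in (1) is $\sup_\tau\{n\mathcal R(\tau)/p\}^{1/2}$, and the error is determined from below as well as from above at every level. The curve simplifies when $p=o(n)$. Define $\Xi(t)=\mathbb E[1\{y\ge x^T\beta^*(t)\}xx^T]$.

**Corollary 3.1** (Sublinear dimension). *Assume Conditions 3.1–3.4, $p=o(n)$ and $\gamma>1/4$. Then*
$$n\|\hat\beta(\tau)-\beta^*(\tau)\|_2^2\big/\operatorname{tr}\Omega_{k(\tau)k(\tau)}\to1$$
*in probability, uniformly in $\tau$. Suppose further that $z=x^T\beta+\varepsilon$ with $\varepsilon$ independent of $x$, and let $\lambda(\tau)$ be the hazard rate of $\varepsilon$ at its $\tau$-quantile. Then the trace may be replaced by*

$$\frac1{\lambda(\tau)^2}\left\{\frac{p\,\tau_L}{1-\tau_L}+\int_{\tau_L}^\tau\operatorname{tr}\{\Xi(t)^{-1}\}\,dH(t)\right\}.\tag{7}$$

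Formula (7) allows covariate-dependent censoring. In this model it replaces the factor in (1) that is exponential in $\bar f/\underline g$ by an integral of Greenwood type.

**Remark 3.1** (The correction is needed). Let $\tau_L=1/2$, $\|x\|_2^2=p$ and $y=z=x^T\beta+\varepsilon$. Suppose $\varepsilon$ is independent of $x$ and has a symmetric density equal to $f_0$ on $[-1,1]$. For a compactly supported kernel, Section A.5 shows that

$$\mathcal R(\tau_L)=\frac{\kappa}{f_0^2}\Big(\frac14-c_Kf_0h-\frac\kappa6\Big)+O(e^{-c/\kappa}),\qquad c_K=\int\bar K(1-\bar K).\tag{8}$$

The first term is the classical variance and the second is the effect of smoothing. The third is missed even by the sandwich formula for the smoothed score, and it persists as $n\to\infty$ with $\kappa$ fixed.

### 3.3. Gaussian approximation of the process

**Theorem 3.2** (Gaussian approximation). *Assume Conditions 3.1–3.4 and $p\le c_0n$. There is a Gaussian path $\bar B\sim N(\bar\beta,\bar V)$ such that, for every $\epsilon>0$ and $n$ large,*

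$$\sup_{a\ne0}\ \sup_{\mathcal I}\big|\mathbb P(a^T\hat\beta\in\mathcal I)-\mathbb P(a^T\bar B\in\mathcal I)\big|\le p^{-1/8+\epsilon}.\tag{9}$$

*Here $\mathcal I$ ranges over products of $m+1$ intervals, and $\hat\beta$ is defined arbitrarily when (3) has no unique root. The pair $(\bar\beta,\bar V)$ obeys the bounds (6), and*

$$\sqrt n\,\|\bar\beta-\mu^\circ\|+n\|\bar V-V^\circ\|_{\max,F}\le p^{1/4+\epsilon}.\tag{10}$$

**Remark 3.2.** Since $\hat\beta(\cdot)$ is piecewise constant, (9) covers every event that $a^T\hat\beta(\cdot)$ stays in a given band on $[\tau_L,\tau_U]$. The center and covariance can be simplified as follows.

- If $\sqrt n(h^2+\delta^*)\to0$, the center is within $o(n^{-1/2})$ of $\beta^*$. For $\gamma=2/5$ and a fine grid, this is the condition $p^{8/3}=o(n)$ of [8].
- If $p=o(n)$, the covariance is asymptotically $\Omega/n$ in every direction.
- In general, fix $k$ and an orthonormal basis. By (10), all but $O(p^{3/4+2\epsilon})$ basis vectors $a$ satisfy $\sqrt n|a^T(\bar\beta_k-\mu_k^\circ)|+n|a^T(\bar V_{kk}-V^\circ_{kk})a|\le p^{-1/8}$. For these, $a^T(\hat\beta_k-\mu^\circ_k)/(a^TV^\circ_{kk}a)^{1/2}$ is asymptotically standard normal.

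## 4. Discussion

The constant $c_0$ comes from a contraction argument and is not the largest ratio $p/n$ at which the estimator exists. The proofs use $h\gg\sqrt{p/n}$, so they do not apply to the unsmoothed estimator. Finally, our results describe the sampling distribution. They do not provide estimates of $(\bar\beta,\bar V)$ from data, and we make no claim about the multiplier bootstrap when $p\asymp n$.

## APPENDIX A: PROOFS OF THE MAIN RESULTS

We take $c_0$ small and $n$ large, so that $\rho$ is as small as needed and

$$\sqrt\kappa\le\rho h,\qquad\frac{\sqrt p}{nh}\le n^{-1/2},\qquad\frac1{\sqrt n\,h}\le p^{-1/2},\qquad h^2+\delta^*\lesssim\sqrt\kappa.$$

These relations are used without comment, as are $\|\Psi\|\le C$ and $\omega(t+t')\lesssim\omega(t)$ for $|t'|\le C$. The weights satisfy

$$\sum_j\pi_{kj}\le C,\qquad\sum_s\pi_{ks}\pi_{sj}\le C\pi_{kj}.\tag{A.1}$$

Hence $\|M\vartheta\|\lesssim\|M\|_\pi\|\vartheta\|$ and $\|MM'\|_\pi\lesssim\|M\|_\pi\|M'\|_\pi$. The second bound also holds with the Frobenius version on the left and on one factor. By the Neumann series, an array within $O(\rho)$ of a boundedly invertible array is invertible, and the inverses differ by $O(\rho)$.

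For random vectors $\xi$ and $v$, Bessel's inequality gives

$$\|\mathbb E(\xi v^T)\|_F\le\|\xi\|_{L_2}\sup_{\|a\|_2=1}\|a^Tv\|_{L_2}.\tag{A.2}$$

For scalar $\xi$ and a deterministic matrix $M$, Condition 3.2 and the Cauchy–Schwarz and Minkowski inequalities give

$$\begin{gathered}\|\mathbb E\xi x\|_2+\|\mathbb E\xi xx^T\|_2+p^{-1/2}\|\mathbb E\xi xx^T\|_F\lesssim\|\xi\|_{L_2},\\ \|Mx\|_{L_q}\le C_q\|M\|_F,\qquad\|x^TMx\|_{L_2}\lesssim\sqrt p\,\|M\|_F.\end{gathered}\tag{A.3}$$

Let $\mathbb E_i$ denote expectation given $Z_1,\dots,Z_i$. Let $T$ be a statistic with values in a Euclidean space, and suppose $T^i$ does not depend on $Z_i$. The martingale differences of $T$ are $(\mathbb E_i-\mathbb E_{i-1})(T-T^i)$, so Burkholder's inequality yields the dimension-free bound

$$\|T-\mathbb ET\|_{L_q}\le C_q\sqrt n\,\max_i\|T-T^i\|_{L_q},\qquad q\ge2.\tag{A.4}$$

For deterministic $b$, we write $\xi\prec b$ or $\xi=O_\prec(b)$ if $\|\xi\|_{L_q}\le C_{q,\epsilon}n^\epsilon b$ for all $q\ge2$ and $\epsilon>0$, uniformly in all indices and deterministic unit vectors. This relation is preserved by products, conditional expectations, and maxima over polynomially many indices.

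### A.1. Technical lemmas

The lemmas are proved in Appendix B. Let $A(\vartheta)=n^{-1}\sum_lx_l\dot\Psi(x_l^T\vartheta;Z_l)x_l^T$ be the Jacobian of $Q$.

**Lemma A.1** (Corrected score). *There is $c_1>0$ such that, for $\|\Gamma\|_\pi\le c_1h$, equation (4) has a unique solution. It satisfies $\dot\eta=(I+\dot\Psi\Gamma)^{-1}\dot\Psi$, with $\dot\Psi$ evaluated at $v-\Gamma\eta$.*

*Let $\mathcal F$ consist of the functions $\eta_k$, $\eta_k\eta_j$ and, for $j\le k$, $h\dot\eta_{kj}/\pi_{kj}$. Regard them as functions of the coordinates $v_s$ and $\Gamma_{ss'}/\pi_{ss'}$, $s'\le s$. Each $\phi\in\mathcal F$ is bounded by $C$. There are deterministic $b_\alpha\ge0$, indexed by tuples $\alpha$ of one, two or three coordinates, such that at every $(v,\Gamma)$*

$$\sum_\alpha b_\alpha\le C,\qquad|\partial_\alpha\phi|\le h^{-|\alpha|}b_\alpha,\qquad\mathbb E(|\partial_\alpha\phi|\mid x)\le h^{1-|\alpha|}b_\alpha.$$

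**Lemma A.2** (Population bounds).

(i) *$\|G_*\|_\pi\le C$ and $cI\preceq\Omega_{kk}\preceq CI$.*

(ii) *For deterministic $\vartheta$, $\|\{\mathbb EA(\vartheta)-A_*\}_{kj}\|_2\lesssim\pi_{kj}(h+\|\vartheta_j-\beta_j^*\|_2)$.*

(iii) *Let $(\vartheta,M)$ be independent of $Z$, with $\max_k\|\vartheta_k-\beta_k^*\|_{L_4}\lesssim\sqrt\kappa$ and $\|M-G_*\|_\pi\lesssim\rho$. Let $u$ be any random scalar path with $\|u-x^T\vartheta\|\lesssim\kappa$. Then, for unit $a$,*

$$\|\mathbb E\{x\Psi(u)\}-A_*(\mathbb E\vartheta-\beta^*)\|\lesssim h^2+\delta^*,\qquad\big\|\{a^TMx\Psi(u)-a^TG_*xU\}_k\big\|_{L_2}\lesssim\sqrt\rho.$$

**Lemma A.3** (Localization). *For a constant $C_0$, with probability at least $1-Ce^{-p}$,*

$$\begin{gathered}\|Q(\beta^*)\|\le C_0\sqrt\kappa,\qquad\sup_{\|\vartheta-\beta^*\|\le h}\|A(\vartheta)-A_*\|_\pi\le C_0\rho,\\ \Big\|\frac1n\sum_lx_lx_l^T\Big\|_2+\sup_{\beta\in\mathbb R^p}\Big\|\frac1{nh}\sum_l\omega\Big(\frac{x_l^T\beta-y_l}h\Big)x_lx_l^T\Big\|_2\le C_0.\end{gathered}\tag{A.5}$$

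*Whenever (A.5) holds, (3) has a unique root $\theta$, and $G=A(\theta)^{-1}$ exists, with*

$$\|\theta-\beta^*\|\lesssim\sqrt\kappa,\qquad\|G-G_*\|_\pi\lesssim\rho.\tag{A.6}$$

Call a sample *regular* if (A.5) holds. Otherwise put $(\theta,G)=(\beta^*,G_*)$, so that (A.6) always holds. Define

$$\bar\beta=\mathbb E\theta,\qquad\bar V=\operatorname{Cov}(\theta),\qquad\bar G=\mathbb EG,\qquad\bar B\sim N(\bar\beta,\bar V).$$

A superscript $i$ marks the same construction, including the regularity check, with $Z_i$ deleted and the divisor $n$ retained. Thus $(\theta^i,G^i)$ is independent of $Z_i$. Lemmas A.3–A.5 remain valid, with the same proofs, when a fixed number of observations is removed at the outset. No more than three are ever removed.

All error terms below are bounded by a power of $n$, whereas irregular samples have probability $O(e^{-n^{a_0}})$. We may therefore use identities valid for regular samples inside moment bounds and expectations. The resulting error is smaller than any power of $n$, and we omit it.

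For a fixed $i$, put

$$\psi=\Psi(x_i^T\theta;Z_i),\quad\dot\psi=\dot\Psi(x_i^T\theta;Z_i),\quad\delta=\theta-\theta^i,\quad d=-n^{-1}G^ix_i\psi,\quad r=\delta-d.$$

Let $\ddot Q^i$ be the second derivative of $Q^i$ at $\theta^i$. We write $\eta[\vartheta;Z]=\eta(x^T\vartheta,x^T\bar Gx/n;Z)$, and similarly for $\dot\eta$ and for $\phi\in\mathcal F$. The symbol $\mathbb E_Z$ denotes integration over an independent observation $Z$.

**Lemma A.4** (Deleting one observation).

(i) *For regular samples, $\|\delta\|+\|d\|\lesssim\sqrt p/n$. For $l\ne i$, $\|x_l^T\delta\|+\|x_l^Td\|\prec\sqrt p/n$.*

(ii) *$\|r_k\|_{L_q}\le C_q\rho/n$ and $\|r+\frac12G^i\ddot Q^i[d,d]\|\prec n^{-3/2}$.*

(iii) *If a matrix $M$ depends only on the observations other than $Z_i$ and $\|M\|_F\le1$, then $M\delta_k\prec1/n$. If $M$ is also deterministic, then $M(\theta_k-\bar\beta_k)\prec n^{-1/2}$.*

**Lemma A.5** (Inverse Jacobian). *Let $a$ be a deterministic unit vector, and $b$ a unit vector depending only on the observations other than $Z_i$. Then:*

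(i) *$\|a^TGx_l\|_\pi+\|x_l^TGa\|_\pi\prec1$ for all $l$, and likewise for $G^i$;*

(ii) *$\|a^T(G-G^i)\|_\pi+\|(G-G^i)a\|_\pi\prec n^{-1/2}$;*

(iii) *$\|a^T(G-G^i)b\|_\pi+\|b^T(G-G^i)a\|_\pi\prec(nh)^{-1}$;*

(iv) *$\|\psi-\eta[\theta^i;Z_i]\|\prec n^{-1/2}$ and $\|Gx_i\dot\psi-G^ix_i\dot\eta[\theta^i;Z_i]\|_\pi\prec1$.*

**Lemma A.6** (First two moments). *The pair $(\bar\beta,\bar V)$ obeys the bounds (6). For $L$ large enough, $(\bar\beta,\bar V,\bar G)\in\mathcal D$.*

**Lemma A.7** (Gaussian comparison). *Let $\Upsilon\in C^3(\mathbb R^{m+1})$ satisfy $\sup_t\sum_{|\alpha|\in\{2,3\}}|\partial_\alpha\Upsilon(t)|\le1$. Uniformly in such $\Upsilon$ and in unit vectors $a$,*

$$\mathbb E\Upsilon\{\sqrt n\,a^T(\theta-\bar\beta)\}-\mathbb E\Upsilon\{\sqrt n\,a^T(\bar B-\bar\beta)\}\prec p^{-1/2}.$$

**Lemma A.8** (Approximate solution). *Let $\bar{\mathsf F},\bar{\mathsf A},\bar{\mathsf S}$ be the values of $\mathsf F,\mathsf A,\mathsf S$ at $(\bar\beta,\bar V,\bar G)$. Then*

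$$\|\bar{\mathsf F}\|\prec n^{-1/2},\qquad\|\bar G\bar{\mathsf A}-I\|_{\pi,F}\prec p^{1/4},\qquad\|n\bar V-\bar G\bar{\mathsf S}\bar G^T\|_{\max,F}\prec p^{1/4}.$$

### A.2. Proof of Proposition 3.1

The set $\mathcal D$ is closed and convex. On it, $\|x^T\Lambda x/n\|_\pi\le\nu^2L\kappa\le c_1h$. Since $\dot\eta(v,0)=\dot\Psi(v)$, Lemma A.1 gives $\|\dot\eta-\dot\Psi(v)\|_\pi\le C_L\kappa/h^2$. Applying Lemma A.2(ii) conditionally on $B$, we obtain

$$\|\mathsf A-A_*\|_\pi+\|\mathsf A^{-1}-G_*\|_\pi\le C_L\rho\quad\text{on }\mathcal D.\tag{A.7}$$

Also $\|\mathsf S_{kj}\|_2\le C$, with $C$ independent of $L$.

For two triples with difference $(\mu',V',\Lambda')$, define their distance by

$$\mathsf d=\kappa^{-1/2}\|\mu'\|+np^{-1/2}\|V'\|_{\max,F}+p^{-1/2}\|\Lambda'\|_{\pi,F}.$$

Let $\phi\in\mathcal F$. By Gaussian interpolation, the derivative of $\mathbb E(\phi|x)$ along the segment joining the triples is

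$$\sum_s\mathbb E(\partial_{v_s}\phi|x)\,x^T\mu_s'+\frac12\sum_{s,s'}\mathbb E(\partial_{v_s}\partial_{v_{s'}}\phi|x)\,x^TV'_{ss'}x+\sum_{s'\le s}\mathbb E(\partial_{\Gamma_{ss'}}\phi|x)\,\frac{x^T\Lambda'_{ss'}x}{n}.$$

By Lemma A.1 and (A.3), the three sums have $L_2$-norms $O(\sqrt\kappa\,\mathsf d)$, $O(\kappa\mathsf d/h)$ and $O(\kappa\mathsf d)$. Using (A.3) again, the derivatives along the segment satisfy

$$\|\mathsf F'-\mathsf A\mu'\|\lesssim\rho\sqrt\kappa\,\mathsf d,\qquad\|\mathsf A'\|_{\pi,F}+\|\mathsf S'\|_{\max,F}\lesssim\rho\sqrt p\,\mathsf d.$$

Together with (A.7), this shows that $\mathcal T$ is $C_L\rho$-Lipschitz for $\mathsf d$.

We next check that $\mathcal T$ maps $\mathcal D$ into itself. The constraints on the last two components hold by (A.7) when $L$ is large and $C_L\rho$ is small. The point $(\beta^*,0,0)$ lies within distance $3L$ of every point of $\mathcal D$. By Lemma A.2(iii), the first component of its image is within $C\sqrt\kappa$ of $\beta^*$. Hence the first component of every image is within $(C+3LC_L\rho)\sqrt\kappa$ of $\beta^*$.

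Choose $L$ large and then $c_0$ small. Then $\mathcal T$ is a $1/2$-contraction of $\mathcal D$, which gives existence, uniqueness and geometric convergence.

Finally, apply Lemma A.2(iii) at the solution, with $\vartheta=B$, $M=\Lambda^\circ$ and $u=x^TB-(x^T\Lambda^\circ x/n)\eta$. Its first bound and $\mathsf F=0$ give the first part of (6). Its second bound and $nV^\circ=\mathbb E\{(\Lambda^\circ x\eta)(\Lambda^\circ x\eta)^T\}$ give the second part. Lemma A.2(i) then yields $\mathcal R\asymp\kappa$. ∎

### A.3. Proof of Theorem 3.1

By Lemma A.6, $(\bar\beta,\bar V,\bar G)\in\mathcal D$. Since $\bar G-\bar{\mathsf A}^{-1}=(\bar G\bar{\mathsf A}-I)\bar{\mathsf A}^{-1}$, Lemma A.8 and (A.7) show that $\mathcal T$ moves this triple by $O_\prec(p^{-1/4})$ in the distance $\mathsf d$. Its distance to the fixed point is at most twice as large. Therefore

$$\sqrt n\,\|\bar\beta-\mu^\circ\|+n\|\bar V-V^\circ\|_{\max,F}\prec p^{1/4}.\tag{A.8}$$

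Using $|\operatorname{tr}M|\le\sqrt p\|M\|_F$, we get

$$\mathbb E\|\theta_k-\beta_k^*\|_2^2=\|\bar\beta_k-\beta_k^*\|_2^2+\operatorname{tr}\bar V_{kk}=\mathcal R(\tau_k)+O_\prec(\kappa p^{-1/4}).$$

By Lemma A.4, deleting $Z_i$ changes $\|\theta_k-\beta_k^*\|_2^2$ by

$$2(\theta_k^i-\beta_k^*)^T\delta_k+\|\delta_k\|_2^2\prec\sqrt\kappa/n.$$

By (A.4), the squared error is thus within $O_\prec(\kappa p^{-1/2})$ of its mean, simultaneously for all $k\le m$. Replacing $\beta^*_{k(\tau)}$ by $\beta^*(\tau)$ changes it by $O(\sqrt\kappa\,\delta^*)=O(\kappa p^{-1/2})$.

Now divide by $\mathcal R\asymp\kappa$ and apply Markov's inequality with a high moment, recalling that $p\ge n^{a_0}$. Lemma A.3 identifies $\theta$ with $\hat\beta$ outside an event of probability $O(e^{-p})$. ∎

### A.4. Proof of Theorem 3.2

The claims about $(\bar\beta,\bar V)$ are Lemma A.6 and (A.8). For (9), take $\|a\|_2=1$ and put $T=\sqrt n\,a^T(\theta-\bar\beta)$ and $N=\sqrt n\,a^T(\bar B-\bar\beta)$. Lemmas A.2(i) and A.6 give $\operatorname{Var}(N_k)\ge c$.

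By monotone limits it suffices to treat rectangles $\prod_k[t_k^-,t_k^+]$. For $\sigma\in(0,1)$ set $\varsigma=\sigma^{-1}\log(2m+2)$ and

$$\Upsilon(t)=\Upsilon_0\Big[\frac1{\sigma\varsigma}\log\sum_k\big\{e^{\varsigma(t_k-t_k^+)}+e^{\varsigma(t_k^--t_k)}\big\}\Big].$$

Here $\Upsilon_0$ is smooth and non-increasing, equals 1 on $(-\infty,1]$, and vanishes on $[2,\infty)$. Then $\Upsilon$ equals 1 on the rectangle and vanishes outside its $2\sigma$-enlargement. Its second and third partial derivatives have absolute sum $O(\sigma^{-3}\log^2n)$.

Nazarov's inequality [2, Lemma A.1] states that a centered Gaussian vector $Y\in\mathbb R^J$, $J\ge2$, with variances at least $c$ satisfies $\mathbb P(Y\le t+\sigma\mathbf 1)-\mathbb P(Y\le t)\le C\sigma\sqrt{\log J}$. Apply it to $(N,-N)$, and apply Lemma A.7 to the smoothings of the rectangle and of the rectangle shrunk by $2\sigma$. The probabilities that $T$ and $N$ lie in the rectangle then differ by $O_\prec(p^{-1/2}\sigma^{-3}+\sigma)$. Take $\sigma=p^{-1/8}$ and use Lemma A.3. ∎

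### A.5. Proof of Corollary 3.1 and of (8)

If $\kappa\to0$ and $\gamma>1/4$, then $\rho\to0$ and $(h^2+\delta^*)^2=o(\kappa)$. The first assertion follows from (6) and Theorem 3.1.

In the location model, $\mathbf J_j=\lambda(\tau_j)\Xi(\tau_j)$. On the relevant range, $\mathbb P(y\ge t|x)\ge\underline g/2$. The hazard $g(t|x)/\mathbb P(y\ge t|x)$ is therefore Lipschitz and bounded away from zero and infinity there. Consecutive grid quantiles of $\varepsilon$ thus differ by $w_j/\lambda(\tau_j)+O(w_j^2)$, and in spectral norm

$$\Xi(\tau_{j+1})=(I-w_j\mathbf H_j\mathbf J_j^{-1})\,\Xi(\tau_j)+O(w_j^2).$$

In the notation of (B.1) below, this gives $\mathbf J_k^{-1}\Phi_{kj}=\lambda(\tau_k)^{-1}\Xi(\tau_j)^{-1}+O(\delta^*)$. Insert this into (B.1) and use $\Xi(\tau_L)=(1-\tau_L)I$. The trace equals (7) up to $O(p\delta^*)$.

In the setting of Remark 3.1, consider triples for which $\mu_0=\beta_0^*$ and $V_{00},\Lambda_{00}$ are multiples of $I$. For these, $t=x^TB_0-y$ is symmetric and independent of $x$, $\Gamma_{00}$ is constant, and $\eta_0$ is an odd function of $t$. So $\mathcal T$ preserves this closed set of triples, and the set contains the fixed point.

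The function $\eta_0$ is given by $\eta_0=\bar K(u/h)-1/2$ and $t=u+\Gamma_{00}\eta_0$. It equals $\pm1/2$ for $|t|\ge1/2$. For $|t|\le1/2$, the density of $t$ is $f_0+O(e^{-c/\kappa})$. Up to errors of that order, $\mathsf A_{00}=f_0I$, $\Gamma_{00}=\kappa/f_0$, and

$$\mathbb E\eta_0^2=\frac14-f_0\int\Big(\frac14-\eta_0^2\Big)(du+\Gamma_{00}\,d\eta_0)=\frac14-c_Kf_0h-\frac\kappa6.$$

The last equation of (5) now gives (8). ∎

## APPENDIX B: PROOFS OF TECHNICAL LEMMAS

### B.1. Proof of Lemma A.1

Since $\|\dot\Psi\|_\pi\lesssim1/h$, the right side of (4) is a contraction in $\eta$ when $c_1$ is small. Put $\sigma_k=\{(v-\Gamma\eta)_k-y\}/h$ and $P=(I+\Gamma\dot\Psi)^{-1}$, so that $\|P\|_\pi\le C$. Implicit differentiation gives

$$h\,d\sigma=P(dv-d\Gamma\,\eta),\qquad dP=-P(d\Gamma\,\dot\Psi+\Gamma\,d\dot\Psi)P,\qquad\dot\eta=\dot\Psi P=(I+\dot\Psi\Gamma)^{-1}\dot\Psi.$$

Call the bounded quantities $\Delta$, $\bar K(\sigma_k)$, $K^{(\ell)}(\sigma_k)$, $P_{kj}/\pi_{kj}$ and $\Gamma_{kj}/(h\pi_{kj})$ *factors*. By (A.1), each $\phi\in\mathcal F$ is a polynomial of bounded degree in the factors, with deterministic coefficients of bounded absolute sum.

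By the displayed identities, $h$ times the derivative of a factor in one coordinate is again such a polynomial. By (A.1), its absolute coefficient sum stays bounded after summing over all coordinates. Three applications of the product rule prove the bound on $|\partial_\alpha\phi|$. They involve derivatives of $K$ up to order three.

The polynomial for $\phi$ contains no factor of the last type. Hence every monomial in a first derivative of $\phi$ contains some $K^{(\ell)}(\sigma_k)$, and further differentiation preserves this property. Since $\|\Gamma\eta\|\lesssim h$, such a factor is at most $C\omega\{(v_k-y)/h\}$ in absolute value. Its conditional mean is $O(h)$, which proves the last bound. ∎

### B.2. Proof of Lemma A.2

(i) We have $\underline gI\preceq\mathbf J_k\preceq\mathbf H_k\preceq\bar fI$. Forward substitution shows that $t_k=\|(G_*)_{kj}\|_2/w_j$, $k>j$, satisfies $t_k\le C+C\sum_{j<s<k}w_st_s$. The discrete Gronwall inequality gives $\|G_*\|_\pi\le C$.

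Given $x$, the sequence $(U_k)$ is a centered martingale. Indeed, $U_0=1(z\le x^T\beta_0^*)-\tau_0$, and the later increments are those of the counting process martingale [7, 13]. With $U_{-1}=0$, the matrices $W_j=\mathbb E\{(U_j-U_{j-1})^2xx^T\}$ are

$$W_0=\tau_0(1-\tau_0)I,\qquad W_j=\int_{\tau_{j-1}}^{\tau_j}\Xi\,dH\quad(j\ge1).$$

Let $\Phi_{kk}=I$ and $\Phi_{kj}=(I-w_{k-1}\mathbf H_{k-1}\mathbf J_{k-1}^{-1})\cdots(I-w_j\mathbf H_j\mathbf J_j^{-1})$. Subtracting consecutive rows of $A_*\vartheta=xU$ gives $\vartheta_k=\mathbf J_k^{-1}\sum_{j\le k}\Phi_{kj}x(U_j-U_{j-1})$. Therefore

$$\Omega_{kk}=\mathbf J_k^{-1}\sum_{j\le k}\Phi_{kj}W_j\Phi_{kj}^T\,\mathbf J_k^{-1}.\tag{B.1}$$

Because $\sum_jw_j\le C$ and $\max_jw_j\to0$, both $\Phi_{kj}$ and its inverse are bounded. This gives the upper bound, and the term $j=0$ gives the lower bound.

(ii) By Condition 3.3,
$$\int K(t)\,g(x^T\vartheta_j-ht|x)\,dt=g(x^T\beta_j^*|x)+O\{h+|x^T(\vartheta_j-\beta_j^*)|\},$$
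and likewise for $f_y$. Apply (A.3).

(iii) Let $\Psi^0$ be $\Psi(x^T\beta^*)$ with $\bar K$ replaced by $1(\cdot\ge0)$. The intervals $[x^T\beta_j^*,x^T\beta_{j+1}^*)$ are disjoint, so $\|\Psi^0-U\|\le\max_jw_j\lesssim\delta^*$.

Put $t_j=x^T(\vartheta_j-\beta_j^*)$. Symmetry of $K$ and Condition 3.3 give

$$\mathbb E\{\Psi_k(x^T\vartheta)-\Psi_k^0\mid x,\vartheta\}=g(x^T\beta_k^*|x)t_k+\sum_{j<k}w_jf_y(x^T\beta_j^*|x)t_j+O\Big(h^2+\sum_j\pi_{kj}t_j^2\Big).$$

Moreover,
$$|\Psi_k(u)-\Psi_k(x^T\vartheta)|\lesssim\frac\kappa h\sum_j\pi_{kj}\,\omega\{(x^T\vartheta_j-y)/h\},$$
and the right side has conditional mean $O(\kappa)$. Multiply by $x$ and integrate. Since $\mathbb E(U|x)=0$ and $\|t_j^2\|_{L_2}\lesssim\kappa\le h^2$, the first bound follows from (A.3).

For the second bound, replace in turn $M$ by $G_*$, then $\Psi(u)$ by $\Psi(x^T\beta^*)$, and then $\Psi(x^T\beta^*)$ by $U$. The first replacement costs $O(\rho)$ in $L_2$. The second costs $O(\sqrt\kappa/h)$, by Hölder's inequality. The third costs $O(\sqrt h)$, because $\mathbb E[\{\Psi_j(x^T\beta^*)-U_j\}^2|x]\lesssim h$. ∎

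### B.3. Proof of Lemma A.3

Write $\mathbb P_n$ for the empirical measure. The sets $\{y\le x^T\beta,\ \Delta=\iota,\ (a^Tx)^2>t\}$ are bounded Boolean combinations of half-spaces, so they form a class of VC dimension $O(p)$. For such a class $\mathbb E\sup|\mathbb P_n-\mathbb P|\lesssim\sqrt{p/n}$ [16, Theorem 8.3.23]. By the bounded differences inequality, the supremum is $O(\sqrt\kappa)$ with probability at least $1-e^{-p}$.

Integrating over $t\in[0,t_0]$, with $t_0=C\log(1/\kappa)$, controls the class with weight $(a^Tx)^2\wedge t_0$. The excess $\mathbb P_n\{(a^Tx)^2-t_0\}_+$ is convex in $a$. Its supremum over the unit ball is therefore at most its maximum over $2\mathcal N$, where $\mathcal N$ is a $1/2$-net of the sphere with at most $5^p$ points. For $\|a\|_2\le2$ its mean is $O(e^{-ct_0})=O(\sqrt\kappa)$. Bernstein's inequality and a union bound show that the maximum is $O(\sqrt\kappa)$ with probability at least $1-Ce^{-p}$. Hence

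$$\sup_{\beta,\iota}\big\|(\mathbb P_n-\mathbb P)\,1(y\le x^T\beta,\Delta=\iota)\,xx^T\big\|_2\lesssim\sqrt\kappa\log(1/\kappa).$$

Taking $\beta=te_0$ with $t\to\infty$ bounds the sample second moment matrix. For $\varphi\in\{K,\omega\}$,

$$\varphi\Big(\frac{x^T\beta-y}h\Big)=\int\varphi'(t)\,1\{y\le x^T(\beta-hte_0)\}\,dt.$$

With Lemma A.2(ii) and $f_y\le\bar f$, this proves the other matrix bounds in (A.5).

The variables $a^Tx\,\Psi_k(x^T\beta^*)$ are sub-Gaussian, and their means are $O(h^2+\delta^*)$ by Lemma A.2(iii). A union bound over $a\in\mathcal N$ and $k\le m$ gives the bound on $Q(\beta^*)$. Deleting one observation changes the matrices by $O(\kappa/h)$ and $Q$ by $O(\sqrt p/n)$, so (A.5) also holds for the subsamples.

Under (A.5), the map $\vartheta\mapsto\vartheta-G_*Q(\vartheta)$ is a $1/2$-contraction on the ball $\|\vartheta-\beta^*\|\le h$. It moves the center by at most $C\sqrt\kappa\le h/2$. It therefore has a fixed point $\theta$, and (A.6) follows.

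Given $\theta_0,\dots,\theta_{k-1}$, the $k$th equation of (3) sets to zero the gradient of a convex function whose Hessian at $\theta_k$ is positive definite. Global uniqueness follows by induction on $k$. ∎

### B.4. Proof of Lemma A.4

For $l\ne i$, let $\omega_{ls}=(nh)^{-1}\omega\{(x_l^T\theta_s^i-y_l)/h\}$, and set these weights to zero if the sample without $Z_i$ is irregular. By (A.5), the presence of an intercept, and the Cauchy–Schwarz inequality,

$$\sum_l\omega_{ls}\le C,\qquad\sum_l\omega_{ls}x_lx_l^T\preceq CI,\qquad\Big\|\sum_l\omega_{ls}t_lx_l\Big\|_2\lesssim\Big(\sum_l\omega_{ls}t_l^2\Big)^{1/2}\tag{B.2}$$

for all real $t_l$. For $\vartheta,\vartheta'$ within $h$ of $\beta^*$, inverting the Jacobian averaged over the segment gives

$$\vartheta-\vartheta'=\tilde G\{Q^i(\vartheta)-Q^i(\vartheta')\},\qquad\|\tilde G\|_\pi\le C.\tag{B.3}$$

We have $Q^i(\theta^i)=0$ and $Q^i(\theta)=-x_i\psi/n=A^i(\theta^i)d$. So (B.3) gives $\|\delta\|+\|d\|\lesssim\sqrt p/n$. In particular, all fitted values move by at most $C\kappa\le h$. The kernel derivatives in the Taylor remainders below are therefore bounded by $Cnh\,\omega_{ls}$.

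Next, $|x_l^Td_s|\lesssim n^{-1}\sum_j|x_l^TG_{sj}^ix_i|$. For $l\neq i$, conditionally on the observations other than $Z_i$, this has $L_q$-norm at most $C_q\sqrt p/n$. Apply (B.3) to $\theta$ and $\theta^i+d$, and expand $Q^i(\theta^i+d)$ to first order. By (B.2),

$$\|r_k\|_2\lesssim h^{-1}\sum_s\pi_{ks}\Big\{\sum_l\omega_{ls}(x_l^Td_s)^4\Big\}^{1/2}.$$

The conditional Minkowski inequality yields $\|r_k\|_{L_q}\le C_q\,p/(n^2h)\le C_q\rho/n$. Since $\|x_l\|_2\lesssim\sqrt p$, part (i) follows.

Expanding to second order and using (i) and (B.2),

$$A^i(\theta^i)d=A^i(\theta^i)\delta+\tfrac12\ddot Q^i[\delta,\delta]+O_\prec\{h^{-2}(\sqrt p/n)^3\}.$$

Also, $\ddot Q^i[\delta,\delta]-\ddot Q^i[d,d]=\ddot Q^i[\delta+d,r]$ has norm $O_\prec\{h^{-1}(\sqrt p/n)\,n^{-1}\}$ by (B.2). Both errors are $O_\prec(n^{-3/2})$, which completes (ii).

Finally, $\|Md_k\|_2\lesssim n^{-1}\sum_j\|MG_{kj}^ix_i\|_2\prec1/n$ by (A.3), and $\|Mr_k\|_2\le\|r_k\|_2$. This proves the first assertion of (iii). The second follows from (A.4). ∎

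### B.5. Proof of Lemma A.5

Put $\Gamma_i=x_i^TG^ix_i/n$ and $\mathcal E=A^i(\theta)-A^i(\theta^i)$. Then $\|\dot\psi\Gamma_i\|_\pi\lesssim\kappa/h$. By (B.2) and Lemma A.4(i), $\|\mathcal E\|_\pi\prec\sqrt p/(nh)$. The resolvent identity reads

$$G-G^i=-G\big(n^{-1}x_i\dot\psi x_i^T+\mathcal E\big)G^i.\tag{B.4}$$

It also holds with the two outer factors interchanged. We prove the bounds with $a$ on the left; the interchanged identity gives those with $a$ on the right in the same way.

Multiplying (B.4) by $x_i$ and rearranging gives

$$\|Gx_i-G^ix_i(I+\dot\psi\Gamma_i)^{-1}\|_\pi\prec\kappa/h.\tag{B.5}$$

Independence gives $\|a^TG^ix_i\|_\pi\prec1$. As $i$ is arbitrary, (i) follows for $G$. The same argument for the sample without $Z_i$ proves it for $G^i$. Part (ii) follows from (i) and (B.4).

For (iii), the first term of (B.4) contributes $n^{-1}(a^TGx_i)\dot\psi(x_i^TG^ib)$, which is $O_\prec\{(nh)^{-1}\}$. In the second term we replace $a^TG$ by $a^TG^i$, at cost $O_\prec(1/n)$ by (ii). The $(k,j)$ entry of $a^TG^i\mathcal EG^ib$ is a sum over $k',s$, with weights $\pi_{kk'}\pi_{k's}\pi_{sj}$, of terms

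$$\frac1{nh}\sum_{l\ne i}t_l\,(x_l^T\tilde b)\Big\{K\Big(\frac{x_l^T\theta_s-y_l}h\Big)-K\Big(\frac{x_l^T\theta_s^i-y_l}h\Big)\Big\}.$$

Here $t_l=\Delta_l^{1(s=k')}a^TG_{kk'}^ix_l/\pi_{kk'}\prec1$, and $\tilde b=G_{sj}^ib/\pi_{sj}$ is bounded. Neither depends on $Z_i$.

By (B.2), the linear Taylor term is $v^T\delta_s$, where $v\prec1/h$ does not depend on $Z_i$. Lemma A.4(iii) bounds it by $O_\prec\{(nh)^{-1}\}$. The remainder is $O_\prec\{p/(n^2h^2)\}=O_\prec(1/n)$. Summing with (A.1) proves (iii).

By (iii) and (A.4), $\|a^T(G^i-\bar G)a\|_\pi\prec p^{-1/2}$. Conditioning on $x_i$ gives
$$\|\Gamma_i-x_i^T\bar Gx_i/n\|_\pi\prec\sqrt p/n.$$
We also have $\|x_i^Tr\|\prec\sqrt p/n$. The identity $x_i^T\theta=x_i^T(\theta^i+r)-\Gamma_i\psi$ says that $\psi$ and $(I+\dot\psi\Gamma_i)^{-1}\dot\psi$ are the values of $\eta$ and $\dot\eta$ at $(x_i^T(\theta^i+r),\Gamma_i)$. Lemma A.1 therefore gives

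$$\|\psi-\eta[\theta^i;Z_i]\|\prec\frac{\sqrt p}{nh}\le n^{-1/2},\qquad\|(I+\dot\psi\Gamma_i)^{-1}\dot\psi-\dot\eta[\theta^i;Z_i]\|_\pi\prec\frac{\sqrt p}{nh^2}\le p^{-1/2}.$$

Combining the second bound with (B.5), $\|\dot\psi\|_\pi\lesssim1/h$ and $\|G^ix_i\|_\pi\lesssim\sqrt p$ proves (iv). ∎

### B.6. Proof of Lemma A.6

Apply Lemma A.2(iii) with $Z=Z_i$, $(\vartheta,M)=(\theta^i,G^i)$ and $u=x_i^T\theta$. By exchangeability, $\mathbb E(x_i\psi)=\mathbb EQ(\theta)=0$. Since $\|\delta\|\lesssim\sqrt p/n\le h^2$, the bound on $\bar\beta$ follows.

Now consider the statistic
$$\sqrt n\,a^T\theta_k+n^{-1/2}\sum_l\{a^TG_*x_lU(Z_l)\}_k.$$
Deleting $Z_i$ changes it by
$$\sqrt n\,a^Tr_k-n^{-1/2}\{a^TG^ix_i\psi-a^TG_*x_iU(Z_i)\}_k.$$
By Lemmas A.2(iii) and A.4(ii), this has $L_2$-norm $O(\sqrt{\rho/n})$. By (A.4), the statistic has standard deviation $O(\sqrt\rho)$, uniformly in $k$ and unit $a$. The Cauchy–Schwarz inequality gives $\|n\bar V_{kj}-\Omega_{kj}\|_2\lesssim\sqrt\rho$.

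None of these constants, nor those in (A.6), depends on $L$. Membership in $\mathcal D$ follows. ∎

### B.7. Proof of Lemma A.7

STEP 1 (The effect of one observation). We claim that there are deterministic functions $\zeta_{kjj'}(x)$, with $\sum_{j,j'}\sup_x|\zeta_{kjj'}(x)|\prec1$, such that

$$n\,a^T\delta_k=\xi_k(Z_i;\theta^i,G^i)+O_\prec(p^{-1/2}),\tag{B.6}$$

where, with $\eta=\eta[\vartheta;Z]$,

$$\xi_k(Z;\vartheta,M)=-(a^TMx\eta)_k+\sum_{j,j'}\zeta_{kjj'}(x)\eta_j\eta_{j'}.$$

For a deterministic unit vector $b$ and indices $j,j'\le s\le k'\le k$, which we suppress, define

$$Y(b)=\frac1n\sum_l\Delta_l^{1(s=k')}K'\Big(\frac{x_l^T\theta_s-y_l}h\Big)\frac{a^TG_{kk'}x_l}{\pi_{kk'}}\,\frac{x_l^TG_{sj}b}{\pi_{sj}}\,\frac{x_l^TG_{sj'}b}{\pi_{sj'}}.$$

Written out, Lemma A.4(ii) says that

$$n\,a^Tr_k=-\frac{\|x_i\|_2^2}{2nh^2}\sum_{k',s,j,j'}\pi_{kk'}\pi_{k's}\pi_{sj}\pi_{sj'}\,Y^i\Big(\frac{x_i}{\|x_i\|_2}\Big)\psi_j\psi_{j'}+O_\prec(n^{-1/2}).\tag{B.7}$$

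The prefactor and the total weight are bounded, and $Y(b)\prec1$ by Lemma A.5(i).

We now bound $Y(b)-Y^i(b)$. The term $l=i$ is $O_\prec(1/n)$. Each other summand has the form $K'(t_1)t_2t_3t_4$, up to the factor $\Delta_l$. Expand it in $(t_1,\dots,t_4)$ around the values computed without $Z_i$. By Lemma A.5(i), its first two derivatives on the segment are $O_\prec(1)$.

After averaging over $l$, the linear terms are

$$\frac{v_1^T\delta_s}h,\qquad\frac{a^T(G-G^i)_{kk'}v_2}{\pi_{kk'}},\qquad\frac{v_3^T(G-G^i)_{sj}b}{\pi_{sj}},\qquad\frac{v_4^T(G-G^i)_{sj'}b}{\pi_{sj'}}.$$

The vectors $v_1,\dots,v_4$ do not depend on $Z_i$ and are $O_\prec(1)$ by (A.5). By Lemmas A.4(iii) and A.5(iii), all four terms are $O_\prec\{(nh)^{-1}\}$. By (A.5), the averaged remainder is at most $O_\prec(1)$ times

$$h^{-2}\|\delta\|^2+\|a^T(G-G^i)\|_\pi^2+\|(G-G^i)b\|_\pi^2\prec1/n.$$

Thus (A.4) gives $Y^i(b)-\mathbb EY(b)\prec p^{-1/2}$, uniformly in $b$.

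Since $x_i$ is independent of $Y^i(\cdot)$, we may replace $Y^i(\cdot)$ in (B.7) by the deterministic function $\mathbb EY(\cdot)$. This defines $\zeta$. Adding $n\,a^Td_k$ and replacing $\psi$ by $\eta[\theta^i;Z_i]$, using Lemma A.5(iv), proves (B.6).

STEP 2 (Conditional covariances). Write $T=\sqrt n\,a^T(\theta-\bar\beta)=\sum_iX_i$ with $X_i=(\mathbb E_i-\mathbb E_{i-1})T$. By Lemma A.4(iii), $\|X_i\|\prec n^{-1/2}$.

Fix $i$ and let $\tilde\xi(Z)=\mathbb E_{i-1}\xi(Z;\theta^i,G^i)$, with $Z$ held fixed. By (B.6), $\sqrt nX_i=\tilde\xi(Z_i)-\mathbb E_Z\tilde\xi+O_\prec(p^{-1/2})$. Hence

$$n\,\mathbb E_{i-1}(X_{ik}X_{ij})=\mathcal W+O_\prec(p^{-1/2}),\qquad\mathcal W=\operatorname{Cov}_Z(\tilde\xi_k,\tilde\xi_j).$$

To show that $\mathcal W$ concentrates, delete a further observation $Z_l$ with $l<i$. Put $\delta'=\theta^i-\theta^{il}$ and $G'=G^i-G^{il}$. For an independent $Z$, Lemmas A.4(i) and A.5(ii) give
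$$h^{-1}\|x^T\delta'\|+\|a^TG'x\|_\pi\prec n^{-1/2}.$$
By Lemma A.1,

$$\xi_k(Z;\theta^i,G^i)-\xi_k(Z;\theta^{il},G^{il})=-\big(a^TG'x\,\eta[\theta^{il};Z]\big)_k+\sum_s\chi_s\frac{x^T\delta_s'}h+O_\prec(1/n).\tag{B.8}$$

Here $\chi_s$ does not depend on $Z_l$, and $\chi_s\prec b_s$ for deterministic $b_s$ with bounded sum. In particular, (B.8) is $O_\prec(n^{-1/2})$.

Multiply (B.8) by any $\chi\prec1$ that depends on $Z$ and on the observations other than $Z_i,Z_l$, and apply $\mathbb E_Z$. The result is

$$-\sum_sa^TG'_{ks}\,\mathbb E_Z(\chi\eta_sx)+h^{-1}\sum_s\mathbb E_Z(\chi\chi_sx)^T\delta_s'+O_\prec(1/n).$$

The integrated vectors do not depend on $Z_l$. By (A.3) and Lemmas A.4(iii) and A.5(iii), this expression is $O_\prec\{(nh)^{-1}\}$.

Let $\tilde\xi^l$ and $\mathcal W^l$ be the versions of $\tilde\xi$ and $\mathcal W$ without $Z_l$. By bilinearity, $\mathcal W-\mathcal W^l$ is the sum of two terms linear in $\tilde\xi-\tilde\xi^l$ and one quadratic term. For the linear terms, take $\chi$ to be a component of $\tilde\xi^l-\mathbb E_Z\tilde\xi^l$, which can be moved inside $\mathbb E_{i-1}$. They are then $O_\prec\{(nh)^{-1}\}$. The quadratic term is $O_\prec(1/n)$. By (A.4), $\mathcal W-\mathbb E\mathcal W\prec p^{-1/2}$, and so

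$$\max_{k,j}\big|\mathbb E_{i-1}(X_{ik}X_{ij})-\mathbb E(X_{ik}X_{ij})\big|\prec n^{-1}p^{-1/2}.\tag{B.9}$$

STEP 3 (Lindeberg replacement). Let $N_i\sim N(0,\mathbb EX_iX_i^T)$ be independent of each other and of the data. Their sum has the law of $\sqrt n\,a^T(\bar B-\bar\beta)$, and $\|N_i\|\prec n^{-1/2}$.

Replace $X_i$ by $N_i$ one at a time, expanding $\Upsilon$ around $\sum_{l<i}X_l+\sum_{l>i}N_l$. The first-order terms have mean zero. By (B.9), the means of the second-order terms differ by $O_\prec(n^{-1}p^{-1/2})$. The remainders are $O_\prec(n^{-3/2})$. Summing over $i$ proves the lemma. ∎

### B.8. Proof of Lemma A.8

With $\eta=\eta[\vartheta;Z]$, define

$$F(\vartheta)=\mathbb E_Z(x\eta),\qquad\dot F(\vartheta)=\mathbb E_Z(x\dot\eta x^T),\qquad S(\vartheta)=\mathbb E_Z(x\eta\eta^Tx^T).$$

Their means at $\vartheta=\bar B$ are $\bar{\mathsf F},\bar{\mathsf A},\bar{\mathsf S}$. By Lemma A.1 and (A.3), $F$ is Lipschitz with a bounded constant.

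STEP 1 (Gaussian replacement). For $\phi\in\mathcal F$ let $\bar\phi(v;x)=\mathbb E\{\phi(v,x^T\bar Gx/n;Z)|x\}$. Fix $x$. By Lemma A.1, the second and third partial derivatives of $t\mapsto\bar\phi(x^T\bar\beta+\|x\|_2t/\sqrt n;x)$ have absolute sum
$$O(\kappa/h+\kappa^{3/2}/h^2)=O(\sqrt\kappa).$$
Lemma A.7 with $a=x/\|x\|_2$ gives

$$\sup_x\big|\mathbb E\bar\phi(x^T\theta;x)-\mathbb E\bar\phi(x^T\bar B;x)\big|\prec n^{-1/2}.\tag{B.10}$$

Let $\tilde F$ be the expectation of $x_i\psi$ given the other observations. By Lemma A.5(iv) and (A.3), $\|\tilde F-F(\theta^i)\|\prec n^{-1/2}$. We have $\mathbb E\tilde F=0$ and $\|\delta\|\lesssim n^{-1/2}$. Hence $\|\mathbb EF(\theta)\|\prec n^{-1/2}$, and (B.10) gives the first assertion.

STEP 2 (Concentration of the matrices). Let $M_\phi(\vartheta)=\mathbb E_Z\{\bar\phi(x^T\vartheta;x)xx^T\}$. Taylor's formula, Lemma A.1 and (A.3) give, in Frobenius norm,

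$$M_\phi(\theta)-M_\phi(\theta^i)=\sum_s\mathcal L_s\delta_s+O(\sqrt p\,\|\delta\|^2/h),$$

where $\mathcal L_sv=\mathbb E_Z\{\partial_{v_s}\bar\phi(x^T\theta^i;x)(x^Tv)xx^T\}$. Regard $\mathcal L_s$ as a $p^2\times p$ matrix. It does not depend on $Z_i$. With $x'$ an independent copy of $x$,

$$\|\mathcal L_s\|_F^2\le b_s^2\,\mathbb E|x^Tx'|^3\lesssim b_s^2\,p^{3/2},$$

where $b_s$ is the weight of the coordinate $v_s$ in Lemma A.1.

By Lemma A.4(iii), $\|M_\phi(\theta)-M_\phi(\theta^i)\|_F\prec p^{3/4}/n$. Then (A.4) and (B.10) give $\|M_\phi(\theta^i)-\mathbb EM_\phi(\bar B)\|_F\prec\sqrt\kappa\,p^{1/4}$. Taking $\phi=h\dot\eta_{kj}/\pi_{kj}$ and $\phi=\eta_k\eta_j$ yields

$$\|\dot F(\theta^i)-\bar{\mathsf A}\|_{\pi,F}+\|S(\theta^i)-\bar{\mathsf S}\|_{\max,F}\prec p^{1/4}.\tag{B.11}$$

Lemma A.5(iii) also gives $\|\mathbb EG^i-\bar G\|_{\pi,F}\prec1$.

STEP 3 (The equation for $\bar G$). Take expectations in $GA(\theta)=I$. By exchangeability, $I=\mathbb E(Gx_i\dot\psi x_i^T)$. Lemma A.5(iv) and (A.2) show that the right side equals $\mathbb E\{G^i\dot F(\theta^i)\}$ up to $O_\prec(1)$ in $\|\cdot\|_{\pi,F}$. The second assertion now follows from (B.11).

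STEP 4 (The equation for $\bar V$). Deleting $Z_i$ changes $F(\theta)-\bar{\mathsf A}\theta$ by
$$\{\dot F(\theta^i)-\bar{\mathsf A}\}\delta+O(\|\delta\|^2/h).$$
This is $O_\prec(p^{1/4}/n)$ by (B.11) and Lemma A.4(iii). By (A.4) and Step 1,

$$\|\tilde F-\bar{\mathsf A}(\theta^i-\bar\beta)\|\prec p^{1/4}n^{-1/2}.$$

By Step 3 and Lemma A.4(iii), $(\bar G\bar{\mathsf A}-I)(\theta^i-\bar\beta)$ obeys the same bound. Therefore

$$\|\bar G\tilde F-(\theta^i-\bar\beta)\|\prec p^{1/4}n^{-1/2}.\tag{B.12}$$

Now multiply $Q(\theta)=0$ by $\bar G$ on the left and by $(\theta-\bar\beta)^T$ on the right, and take expectations. Exchangeability and $\theta=\theta^i+d+r$ give

$$0=\mathbb E\{\bar G\tilde F(\theta^i-\bar\beta)^T\}+\bar G\,\mathbb E(x_i\psi\,d^T)+\bar G\,\mathbb E(x_i\psi\,r^T).\tag{B.13}$$

We evaluate the three terms in the norm $\|\cdot\|_{\max,F}$.

By Lemma A.4(iii), unit projections of $\theta_k-\bar\beta_k$ and of $\theta_k^i-\bar\beta_k$ are $O_\prec(n^{-1/2})$. Hence (A.2), (B.12) and $\|\delta\|\lesssim n^{-1/2}$ show that the first term is $\bar V+O_\prec(p^{1/4}/n)$.

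In the second term, replacing both occurrences of $\psi$ by $\eta[\theta^i;Z_i]$ costs $O_\prec(1/n)$, by Lemma A.5(iv) and (A.2). By (B.11), what remains is

$$-n^{-1}\bar G\,\mathbb E\{S(\theta^i)(G^i)^T\}=-n^{-1}\bar G\bar{\mathsf S}\bar G^T+O_\prec(p^{1/4}/n).$$

The third term is $O_\prec(1/n)$, by (A.2) and Lemma A.4(ii). Multiplying (B.13) by $n$ proves the last assertion. ∎
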